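\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hq}{\widehat{q}}

\title{Certifying Model Uncertainty Given the Size of a Conformal Prediction Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An uncertainty value attached to a diagnosis should be right for the cases that receive it. \citet{ks23} turned the size of a conformal prediction set into an uncertainty value with certified bounds. Their bounds rest on marginal coverage and can fail badly among sets of a given size. We construct bounds that always contain an exactly calibrated uncertainty value, conditionally on the set size. They use only the original calibration data and leave the prediction sets unchanged. For $K$ labels, $n$ calibration points and error level $\delta\le 1/2$, their worst-case expected width is of order $\min\{1,K/\sqrt{n\delta}\}$, and their width averaged over levels is $O(K/n)$. We prove matching lower bounds for all methods with this guarantee. We then show that, when $K\le n\delta$, an audit sample of $h$ further points gives width $O(1/h+K/n)$ at a fixed level, whereas the usual holdout method gives order $K/h$. Thus $n/K$ audit points suffice for the optimal rate $K/n$.
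\end{abstract}

\section{Introduction}
Deep classifiers increasingly inform decisions in which an error is costly, medical diagnosis being the leading example. Conformal Prediction (CP) \citep{vgs05,icp} supports such decisions by replacing the predicted label with a set of labels that contains the truth with probability at least $1-\delta$.

Consider a clinic that uses CP to read chest radiographs. A set with one diagnosis is acted upon, and a larger set is sent to a specialist. The clinic therefore needs to know how often the singletons are wrong. An overall coverage of $90\%$ does not tell it this, because all the errors may fall on the singletons.

\citet{ks23} proposed an uncertainty value in $[0,1]$ that combines the set size with the probability of missing the true label, and bounded it in an interval of width $O(1/n)$. The size in their formula is that of the patient at hand, but the probability is an average over all patients. To condition on the size, one would like to count the errors among calibration points with the same set size. The obstacle is that these points also determine the threshold, and hence the sizes themselves.

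We make three contributions: (1) we give uncertainty bounds that are exactly valid given the set size despite this reuse of data, and we bound their width and estimation error (Theorem~\ref{thm:main}); (2) we determine, up to absolute constants, the smallest possible worst-case width for all $n$, $K$ and $\delta\le1/2$, and show that our bounds attain it (Theorem~\ref{thm:opt}); and (3) we pool a small audit sample with the calibration data, which improves on the holdout method by a factor of up to order $K$ and reaches the optimal rate (Theorems~\ref{thm:audit} and~\ref{thm:auditlow}).

\section{Background on Conformal Uncertainty}
Let $s(x,y)\in\mathbb R$ be a fixed score for an input $x$ and a label $y\in\{1,\dots,K\}$, with $K\ge2$. Any randomization of the score is treated as part of $x$. We have calibration data $\cD=((X_i,Y_i))_{i\le n}$ and a test point $(X,Y)=(X_{n+1},Y_{n+1})$. Put $S_i=s(X_i,Y_i)$. Let $S_{(1)}\le\dots\le S_{(n)}$ be the ordered calibration scores, with $S_{(j)}=-\infty$ for $j\le0$ and $S_{(j)}=\infty$ for $j>n$. For $\frac1{n+1}\le\delta<1$, define
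\[
k=\lceil (n+1)(1-\delta)\rceil,\qquad d=n+1-k=\lfloor(n+1)\delta\rfloor,\qquad \hq=S_{(k)}.
\]
Write $\cC(x,t)=\{y:s(x,y)\le t\}$ and $m_i(t)=|\cC(X_i,t)|$. Split CP outputs $\cC(X,\hq)$. Its size and its error indicator are
\[
M=m_{n+1}(\hq),\qquad I=\one\{S_{n+1}>\hq\}.
\]
The expected set size at rank $j$ is $\mu_j=\E\, m_{n+1}(S_{(j)})$. It is nondecreasing in $j$ and lies in $[0,K]$.

\begin{theorem}[Marginal Coverage; \citealp{vgs05,abb}]\label{thm:cov}
If the $n+1$ points are exchangeable, then $\cP(I=0)\ge k/(n+1)$. Equality holds if their scores are almost surely distinct.
\end{theorem}

For a set of size $m\ge1$, \citet{ks23} define the pure uncertainty $\widehat u_m=(m+\delta-1)/K$. They assign uncertainty $\widehat u_m$ to a set that covers the true label and uncertainty $1$ to a set that does not. With $w_m=1-\widehat u_m\in(0,1]$ and $w_0=0$, the \emph{realized uncertainty} is therefore
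\[
Z=1-w_M(1-I).
\]
Their main result (Theorem 2 there) is
\begin{equation}\label{eq:ks}
\widehat u_m(1-\delta)+\delta-\frac1{n+1}\ \le\ \widehat u_m\cP(I=0)+\cP(I=1)\ \le\ \widehat u_m\frac{n+2}{n+1}+\delta(1-\widehat u_m).
\end{equation}
For distinct scores, Theorem~\ref{thm:cov} evaluates the middle term exactly as $1-w_mk/(n+1)$, so the marginal question needs no interval. The quantity that describes the sets of size $m$ is
\begin{equation}\label{eq:target}
\E[Z\mid M=m]=\widehat u_m\cP(I=0\mid M=m)+\cP(I=1\mid M=m),
\end{equation}
and \eqref{eq:ks} does not control it.

\paragraph{Example.} Let $K=2$, let $X$ be uniform on $(0,1)$, and let $Y=1$, $s(x,1)=x$ and $s(x,2)=0$. Every set contains label 2, so every singleton is wrong and $\E[Z\mid M=1]=1$. For $n=1000$ and $\delta=0.1$, the upper bound in \eqref{eq:ks} is below $0.15$.

\medskip
We ask for the following stronger guarantee. It is the validity property of Venn predictors (\citealp{vp14}; \citealp[Chapter 12]{abb}), imposed conditionally on the set size.

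\begin{definition}[Certificate]\label{def:cert}
A \emph{certificate} is a pair $\cL\le\cH$, computed from the labelled data, the input $X$ and possibly an independent random seed, with the following property. For every distribution $Q$ of i.i.d.\ data, there is a random variable $U$ such that, almost surely,
\begin{equation}\label{eq:cert}
\cL\le U\le\cH\qquad\text{and}\qquad \E[Z\mid U,M]=U.
\end{equation}
Its \emph{width} is $W=\E[\cH-\cL]$.
\end{definition}

In particular, \eqref{eq:target} lies between $\E[\cL\mid M=m]$ and $\E[\cH\mid M=m]$ for every size of positive probability. We allow $U$ to depend on $Y$, on extra randomness and even on $Q$, which makes our lower bounds stronger.

The proofs use the scale of error probabilities. If $\E[I\mid p,M]=p$, then $U=1-w_M(1-p)$ satisfies the identity in \eqref{eq:cert}. Conversely, take any certificate. On $\{M\ge1\}$, apply the inverse of this affine map to $\cL,U,\cH$ and clip the two endpoints to $[0,1]$. This gives observable $p^-,p^+$ and a variable $p$ with
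\begin{equation}\label{eq:scale}
0\le p^-\le p\le p^+\le1,\qquad \E[I\mid p,M]=p,\qquad \cH-\cL\ge w_M(p^+-p^-).
\end{equation}

\section{Related Work}
Scalar summaries of conformal uncertainty were developed further by \citet{ks24}, who measure the confidence in marginal coverage, and by \citet{chau}, who derive finer rankings of inputs from credal sets. Neither work is aimed at \eqref{eq:target}. Coverage stratified by size was introduced as an empirical diagnostic by \citet{raps}. \citet{reject} obtain the error rate of singletons for $K=2$, using the fact that the other two sizes have known error rates. \citet{zwart} estimates operational rates of a conformal predictor from a separate audit sample, or from a leave-one-out surrogate. \citet{jomi} achieve coverage conditional on a selection event, including selection by the size of a preliminary set, by constructing a new set. We certify the original one.

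The closest line of work is Venn prediction \citep{vgs05,vp14}, recently generalized by \citet{vdl} and \citet{gz}. With fixed categories, a Venn interval for a binary outcome has length $1/(1+\text{category count})$. Applied to $h$ fresh points, with the set size as category, it gives a certificate of width at most $K/(h+1)$. We call this the \emph{holdout method}. It is uninformative in the setting of \citet{ks23}, where $h=0$.

Our validity arguments are those of Venn prediction, and the leave-one-out category in Theorem~\ref{thm:main} is the reference set of \citet{jomi}. We claim no novelty for these two ideas. To our knowledge, the width and error bounds under reuse of the calibration data, the pooled certificate and both lower bounds are new.

\section{Size-Conditional Uncertainty Quantification in Prediction Sets}
Let $q^-=S_{(k-1)}$ and $q^+=S_{(k+1)}$. For each candidate label $y$, put
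\[
t_y^-=\operatorname{median}\{q^-,s(X,y),\hq\},\qquad t_y^+=\operatorname{median}\{\hq,s(X,y),q^+\}.
\]
These are the $k$th and $(k+1)$th smallest of $S_1,\dots,S_n,s(X,y)$. Define
\begin{align*}
A_y&=\one\{s(X,y)\le\hq\}+\#\{i\le n: S_i\le t_y^-,\ m_i(t_y^+)=M\},\\
B_y&=\one\{s(X,y)>\hq\}+\#\{i\le n: S_i> t_y^-,\ m_i(t_y^-)=M\},
\end{align*}
and
\begin{equation}\label{eq:ours}
p_y=\frac{B_y}{A_y+B_y},\qquad U_y=1-w_M(1-p_y),\qquad \cL=\min_yU_y,\qquad \cH=\max_yU_y.
\end{equation}

\begin{theorem}[Size-Conditional Uncertainty Quantification]\label{thm:main}
Let the $n+1$ points be exchangeable, with ties allowed, and set
\[
\varepsilon=\frac{\min\{K,\sqrt{2(n+1)\mu_k}\}}{n+1}+2(\mu_{k+2}-\mu_{k-2}).
\]
The bounds \eqref{eq:ours} have the following properties.
\begin{enumerate}
\item[(a)] They satisfy \eqref{eq:cert} with $U=U_Y$.
\item[(b)] Their width satisfies $W\le\varepsilon$.
\item[(c)] If the points are i.i.d.\ and $\delta\le1/2$, then $W\le 8K/\sqrt d$.
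\item[(d)] If the points are i.i.d., then $\E\big(U_Y-\E[Z\mid\cD,M]\big)^2\le\varepsilon/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\cB$ be the multiset of all $n+1$ points. Let $T_1\le\dots\le T_{n+1}$ be their scores, with $T_0=-\infty$ and $T_{n+2}=\infty$. Then $t_Y^-=T_k$ and $t_Y^+=T_{k+1}$, and interlacing gives
\begin{equation}\label{eq:inter}
S_{(k-2)}\le T_{k-1}\le q^-\le T_k\le\hq\le T_{k+1}\le q^+\le T_{k+2}\le S_{(k+2)}.
\end{equation}

\emph{(a)} For $i\le n+1$, let $q_i$ be the $k$th smallest of the $n$ scores with index different from $i$. Then $q_i=T_{k+1}$ if $S_i\le T_k$, and $q_i=T_k$ otherwise. Put $M_i=m_i(q_i)$ and $I_i=\one\{S_i>q_i\}=\one\{S_i>T_k\}$. The pair $(M_i,I_i)$ is a fixed function of $\cB$ and the $i$th point, and $(M_{n+1},I_{n+1})=(M,I)$.

By construction, $A_Y$ and $B_Y$ count the indices $i\le n+1$ with $(M_i,I_i)$ equal to $(M,0)$ and $(M,1)$, respectively. Given $\cB$, the test point is a uniform draw from $\cB$. Hence
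\begin{equation}\label{eq:venn}
p_Y=\E[I\mid\cB,M].
\end{equation}
The tower property gives $\E[I\mid p_Y,M]=p_Y$, which proves (a).

\emph{(b)} Call $i\le n$ \emph{stable} if $m_i(q^-)=m_i(q^+)$. The sets are nested, so for a stable point the set $\cC(X_i,t)$ is the same for all $t\in[q^-,q^+]$. Let $a$ and $b$ count the stable points of size $M$ that are covered and missed, respectively. Let $v$ count the unstable points with $m_i(q^-)\le M\le m_i(q^+)$, and put $\nu=a+b+v+1$. For every $y$ we have $A_y\ge a$, $B_y\ge b$ and $A_y+B_y\le\nu$. Thus
\begin{equation}\label{eq:env}
\frac b\nu\le p_y\le1-\frac a\nu,\qquad\text{so}\qquad \cH-\cL\le\omega:=\frac{v+1}{\nu}\one\{M\ge1\}.
\end{equation}

We bound $\omega$ by a function of $(\cB,M)$. Define $\Delta_i=m_i(T_{k+2})-m_i(T_{k-1})$ and
\[
n_m=\#\{i\le n+1:M_i=m\},\qquad V_m=\#\{i\le n+1:\Delta_i\ge1,\ m_i(T_{k-1})\le m\le m_i(T_{k+2})\}.
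\]
Then $\nu\ge A_Y+B_Y=n_M$, and $v\le V_M$ by \eqref{eq:inter}. An index with $\Delta_i\ge1$ is counted in $\Delta_i+1\le2\Delta_i$ of the numbers $V_m$. Let $R$ be the number of $m\ge1$ with $n_m>0$. Since $\cP(M=m\mid\cB)=n_m/(n+1)$,
\[
\E[\omega\mid\cB]\le\sum_{m\ge1:\,n_m>0}\frac{V_m+1}{n+1}\le\frac{R+2\sum_i\Delta_i}{n+1}.
\]
Exchangeability and \eqref{eq:inter} give $\E\Delta_i=\E\Delta_{n+1}\le\mu_{k+2}-\mu_{k-2}$. Clearly $R\le K$. Also $R^2/2\le\sum_iM_i$, so Jensen's inequality gives $\E R\le\sqrt{2(n+1)\mu_k}$. Therefore $W\le\E\omega\le\varepsilon$.

\emph{(c)} Since $W\le1$, we may assume $d\ge4$. As in the computation of expected sizes by \citet{dhillon}, we condition on $X$ and count the calibration scores below $s(X,y)$:
\[
\mu_{j+1}-\mu_j=\sum_{y=1}^K\cP\big(\#\{i\le n:S_i<s(X,y)\}=j\big)\le K\max_{0\le\theta\le1}\binom nj\theta^j(1-\theta)^{n-j}.
\]
For $0<j<n$, the maximum is attained at $\theta=j/n$. By Stirling's inequalities it is at most $\sqrt{n/(2\pi j(n-j))}$. Since $k\ge d\ge4$, both $j$ and $n-j$ are at least $d/2$ when $k-2\le j\le k+1$. Each of these four increments is therefore at most $K\sqrt{2/(\pi d)}\le0.8K/\sqrt d$. By (b), $W\le K/(n+1)+6.4K/\sqrt d\le8K/\sqrt d$.

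\emph{(d)} For a fixed threshold $t$, let $\eta_m(t)=\cP(S_{n+1}>t\mid m_{n+1}(t)=m)$, taken to be $0$ if the condition has probability zero. Write $p=p_Y$ and $\eta=\eta_M(\hq)=\E[I\mid\cD,M]$. As $w_M\le1$, it suffices to bound $\E(p-\eta)^2$. From $\E[pI]=\E p^2$ and $\E[\eta I]=\E\eta^2$ we get
\begin{equation}\label{eq:mse}
\E(p-\eta)^2=\E[p(I-\eta)]+\E[\eta(I-p)].
\end{equation}
The quantities $b/\nu$ and $\omega$ are functions of $(\cD,M)$, and $I=\eta=1$ when $M=0$. By \eqref{eq:env}, the first term is
\[
\E[(p-b/\nu)(I-\eta)]\le\E[\omega I(1-\eta)]=\E[\omega\eta(1-\eta)]\le\varepsilon/4.
\]
For the second term, recall that $\hq=T_k$ if $I=1$ and $\hq=T_{k+1}$ if $I=0$. By \eqref{eq:venn},
\[
\E[\eta(I-p)\mid\cB,M]=p(1-p)\big(\eta_M(T_k)-\eta_M(T_{k+1})\big).
\]
Given $\cD$, let $a_m,b_m,v_m$ be the probabilities that a fresh point belongs to the three classes counted by $a,b,v$, with $m$ in place of $M$. Let $\nu_m=a_m+b_m+v_m$, so that $\cP(M=m\mid\cD)\le\nu_m$. If $\nu_m>0$, the argument for \eqref{eq:env} gives $b_m/\nu_m\le\eta_m(t)\le1-a_m/\nu_m$ for all $t\in[q^-,q^+]$. Counting as for $V_m$, the second term of \eqref{eq:mse} is at most
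\[
\frac14\E\frac{v_M}{\nu_M}\le\frac14\E\sum_mv_m\le\frac12(\mu_{k+1}-\mu_{k-1})\le\frac\varepsilon4.\qedhere
\]
\end{proof}

\subsection{Optimality of the Certified Bounds}
The rate in part (c) is slower than the $1/n$ of \eqref{eq:ks}. We now show that no certificate avoids it. The next theorem treats a single level ($r=1$) and an average over many levels at once. We call $Q$ \emph{continuous} if $s(X,Y)$ has no atoms under $Q$.

\begin{theorem}[Optimal Width]\label{thm:opt}
Take $r\ge1$ levels in $[\frac1{n+1},\frac12]$ with consecutive ranks $k,\dots,k+r-1$. Put $d=n+1-k$ and
\[
\Psi=\min\Big\{1,\frac{K}{r+\sqrt d}\Big\}.
\]
Given one certificate for each level, with $\cD$ as the only labelled data, let $\overline W$ be the average of their widths.
\begin{enumerate}
\item[(a)] For every score and every $Q$, the certificates \eqref{eq:ours} have $\overline W\le23\,\Psi$.
\item[(b)] There is a score such that, for any choice of certificates, $\overline W\ge10^{-5}\,\Psi$ for some $Q$. If $K\ge4$, this holds with a continuous $Q$, even if validity is required only for continuous distributions.
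\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(a)} Sum Theorem~\ref{thm:main}(b) over the $r$ ranks. Each increment $\mu_{j+1}-\mu_j$ occurs for at most four ranks, and all the increments add up to $K$. Hence
\begin{equation}\label{eq:tele}
\overline W\le\frac K{n+1}+\frac{8K}r\le\frac{9K}r.
\end{equation}
Together with $\overline W\le1$, this proves (a) when $r\ge\sqrt d$. If $r<\sqrt d$ and $d\ge4$, every rank $k'$ in the range has $n+1-k'\ge d/2$. Theorem~\ref{thm:main}(c) then gives $\overline W\le8\sqrt2K/\sqrt d\le23K/(r+\sqrt d)$. If $r<\sqrt d<2$, then $23\Psi>1$.

\emph{(b)} We build a model in which the set size reveals which block of scores contains the threshold. When the threshold is the last calibration score in its block, the data cannot exclude that sets of this size almost always fail, and the certificate must be wide.

Let $X$ be uniform on $[0,1)$. Let $Y$ be independent of $X$, with support $y_1<\dots<y_{J+1}$, chosen as follows.
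\begin{itemize}
\item If $K\ge4$, take $J=\lfloor K/4\rfloor$, $y_j=2j$ and $s(x,y)=y+x$. All these distributions are continuous.
\item If $K\in\{2,3\}$, take $J=1$, $y_j=j$ and $s(x,y)=y$.
\end{itemize}
In both cases $J\ge K/8$. Put $\theta_j=Q(Y\le y_j)$ and $N_j=\#\{i\le n:Y_i\le y_j\}$, with $\theta_0=N_0=0$. We first prove that every certificate at a level $\delta\le1/2$, with rank $\kappa$, satisfies
\begin{equation}\label{eq:gap}
W\ge\frac1{192}\,\cP(N_j=\kappa\text{ for some }j\le J).
\end{equation}

\emph{Step 1: changing the distribution.} Fix $j\le J$ and define
\[
F_j=\{N_{j-1}<\kappa\le N_j\},\qquad E_j=F_j\cap\{N_j=\kappa\}.
\]
The event $F_j$ says that $\hq$ is the score of a point with label $y_j$. It equals $\{M\in\{2j-1,2j\}\}$ if $K\ge4$, and $\{M=j\}$ otherwise. So $F_j$ is determined by $M$, and on it $M\ge1$ and $w_M\ge1/2$.

For $0<\theta<1$, change $Q(Y\le y_j)$ to $\theta$, keeping the conditional laws given $Y\le y_j$ and given $Y>y_j$. Write $\cP_\theta$ and $\E_\theta$ for the resulting model. The law of the observables ($\cD$, $X$ and the seed) given $E_j$ does not depend on $\theta$. Neither, therefore, does the law of the pair $(p^-,p^+)$ from \eqref{eq:scale} given $E_j$.

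For $\theta\le1/3$ and $\kappa\le i\le n$, the inequality $\kappa\ge(n+1)/2$ gives
\[
\frac{\cP_\theta(N_j=i+1)}{\cP_\theta(N_j=i)}=\frac{n-i}{i+1}\cdot\frac\theta{1-\theta}\le\frac12.
\]
Given $N_j=i$, the count $N_{j-1}$ is binomial with parameters $i$ and $\theta_{j-1}/\theta_j<1$. So $\cP_\theta(N_{j-1}<\kappa\mid N_j=i)$ is positive and nonincreasing in $i$. Summing over $i\ge\kappa$ gives
\begin{equation}\label{eq:double}
0<\cP_\theta(F_j)\le2\cP_\theta(E_j)\qquad(\theta\le1/3).
\end{equation}

\emph{Step 2: the upper endpoint.} On $F_j$, coverage requires $Y\le y_j$. By \eqref{eq:scale} and \eqref{eq:double},
\[
\E_\theta[(1-p^+)\one_{E_j}]\le\E_\theta[(1-p)\one_{F_j}]=\cP_\theta(I=0,F_j)\le\theta\,\cP_\theta(F_j)\le2\theta\,\cP_\theta(E_j).
\]
Thus $\E[1-p^+\mid E_j]\le2\theta$. Letting $\theta\to0$ shows that $p^+=1$ almost surely on $E_j$.

\emph{Step 3: the lower endpoint.} Take $\theta=1/3$ and let $B=\{p^-\ge23/24\}$. Again by \eqref{eq:scale} and \eqref{eq:double},
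\[
\cP_\theta(I=0,B,E_j)\le\E_\theta\big[(1-p)\one\{p\ge\tfrac{23}{24}\}\one_{F_j}\big]\le\tfrac1{12}\cP_\theta(E_j).
\]
On $E_j$, the threshold is the largest score among the calibration points with label at most $y_j$. Let $i_0$ be the first index with $Y_{i_0}=y_j$. If $Y\le y_j$ and $X\le X_{i_0}$, then $I=0$. Given $E_j$, the event $X\le X_{i_0}$ has probability $1/2$, and $Y$ is independent of the observables. Hence
\[
\cP_\theta(I=0,B\mid E_j)\ge\tfrac13\big(\cP(B\mid E_j)-\tfrac12\big).
\]
The last two displays give $\cP(B\mid E_j)\le3/4$. With Step 2, under the original $Q$,
\[
\E[(\cH-\cL)\one_{E_j}]\ge\tfrac12\cdot\tfrac1{24}\cdot\tfrac14\,\cP(E_j).
\]
The events $E_1,\dots,E_J$ are disjoint, and their union is the event in \eqref{eq:gap}. This proves \eqref{eq:gap}.

\emph{Step 4: choosing $Q$.} Let $\theta_1<\dots<\theta_J$ be the ordered values of $J$ independent uniform draws from
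\[
\Lambda=(0,1)\cap\Big[\frac{k-2\sqrt d}{n+1},\ \frac{k+r+2\sqrt d}{n+1}\Big].
\]
This interval has length at most $4(r+\sqrt d)/(n+1)$. Generate the calibration labels from independent uniform variables $\xi_1,\dots,\xi_n$ on $(0,1)$, so that $N_j=\#\{i:\xi_i\le\theta_j\}$. Then $N_j=\kappa$ exactly when $\theta_j\in[\xi_{(\kappa)},\xi_{(\kappa+1)})$, where $\xi_{(n+1)}=1$.

Fix $\kappa\in\{k,\dots,k+r-1\}$. The variable $\xi_{(\kappa)}$ has mean $\kappa/(n+1)$ and variance at most $d/(n+1)^2$. By Chebyshev's inequality, it lies within $2\sqrt d/(n+1)$ of its mean with probability at least $3/4$. The spacing $\xi_{(\kappa+1)}-\xi_{(\kappa)}$ is at least $g=1/(4(n+1))$ with probability $(1-g)^n\ge3/4$.

With probability at least $1/2$ both events occur, and then $[\xi_{(\kappa)},\xi_{(\kappa+1)})\cap\Lambda$ has length at least $g$. In that case each of the $J$ draws falls in it independently with probability at least $z=1/(16(r+\sqrt d))$. Averaged over the draws, the probability in \eqref{eq:gap} is therefore at least
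\[
\tfrac12\big(1-e^{-Jz}\big)\ge\tfrac14\min\{1,Jz\}\ge\Psi/512.
\]
Averaging also over $\kappa$, some fixed $\theta_1<\dots<\theta_J$ gives $\overline W\ge\Psi/(192\cdot512)>10^{-5}\Psi$.
\end{proof}

\subsection{Uncertainty Quantification with a Small Audit Sample}
By Theorem~\ref{thm:opt}, a worst-case width of order $1/n$ at a fixed level requires labelled data that played no part in choosing $\hq$. Suppose we have $h$ such \emph{audit points}. The holdout method divides them among the $K$ sizes. We use them mainly to learn one number, the overall coverage of $\hq$, and we learn the sizes of covered and missed points from all the labelled data.

Let $g_0$ and $g_1$ count the audit points that are covered and missed at the threshold $\hq$. Among all $n+h$ labelled points whose set at $\hq$ has size $M$, let $a$ and $b$ now count those with score strictly below and strictly above $\hq$. Define $\alpha(j)=j/(k-1+j)$ and $\beta(j)=j/(d-1+j)$, with $\alpha(0)=\beta(0)=0$, and put
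\[
a_0=\alpha(g_0)a,\quad a_1=\alpha(g_0+1)(a+1),\quad b_0=\beta(g_1)b,\quad b_1=\beta(g_1+1)(b+1).
\]
The \emph{pooled certificate} is
\begin{equation}\label{eq:pooled}
p^-=\frac{b_0}{a_1+b_0},\quad p^+=\frac{b_1}{a_0+b_1},\quad \cL=1-w_M(1-p^-),\quad \cH=1-w_M(1-p^+).
\end{equation}

\begin{theorem}[Pooled Uncertainty Quantification]\label{thm:audit}
Let the calibration, audit and test points be exchangeable, with almost surely distinct scores. Then \eqref{eq:pooled} satisfies \eqref{eq:cert}, and
\[
W\le\frac{2K}{n+1}+\frac1{h+1}\Big(2+\frac Kk+\frac Kd\Big).
\]
In particular, if $\delta\le1/2$ and $K\le d$, then $W\le\frac{2K}{n+1}+\frac4{h+1}$.
\end{theorem}

\begin{proof}
Let $\cG$ be generated by $\hq$ and the multiset of all $n+h+1$ points. Given the multiset, the roles of calibration, audit and test point are assigned uniformly at random. Fixing $\hq$ says exactly that the calibration sample consists of the point with score $\hq$, of $k-1$ points below it and of $d-1$ points above it.

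Let $G_0$ and $G_1$ count the non-calibration points below and above $\hq$. In total, $k-1+G_0$ points lie below $\hq$ and $d-1+G_1$ lie above it, so $G_0$ and $G_1$ are $\cG$-measurable. Given $\cG$, each point below $\hq$ is the test point with probability $\alpha(G_0)/(h+1)$. Each point above $\hq$ is the test point with probability $\beta(G_1)/(h+1)$.

Let $A^*_m$ and $B^*_m$ count all the points of size $m$ that lie strictly below and strictly above $\hq$, and put $\Gamma_m=\alpha(G_0)A^*_m+\beta(G_1)B^*_m$. Then
\[
\cP(M=m\mid\cG)=\frac{\Gamma_m}{h+1},\qquad p:=\E[I\mid\cG,M]=\frac{\beta(G_1)B^*_M}{\Gamma_M}.
\]
If $I=0$, then $(G_0,G_1,A^*_M,B^*_M)=(g_0+1,g_1,a+1,b)$, so $\Gamma_M=a_1+b_0$ and $p=p^-$. If $I=1$, then likewise $\Gamma_M=a_0+b_1$ and $p=p^+$. Since $a_1\ge a_0$ and $b_1\ge b_0$,
\[
p^+-p^-=\frac{a_1b_1-a_0b_0}{(a_1+b_0)(a_0+b_1)}\ge0.
\]
Thus $p^-\le p\le p^+$, and the tower property gives \eqref{eq:cert}.

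The numerator above equals both $b_1(a_1-a_0)+a_0(b_1-b_0)$ and $b_0(a_1-a_0)+a_1(b_1-b_0)$. Using the first form when $I=0$ and the second when $I=1$, we obtain
\[
\Gamma_M(p^+-p^-)\le(a_1-a_0)+(b_1-b_0).
\]
Now $\alpha(j+1)\le(j+1)/k$ and $\alpha(j+1)-\alpha(j)\le1/(k+j)$. Since $G_0-1\le g_0\le G_0$ and $a\le A_M^*$,
\[
a_1-a_0\le\frac{g_0+1}k+\frac a{k+g_0}\le\frac{G_0+1}k+\frac{A^*_M}{\max\{1,\sum_mA^*_m\}}.
\]
The same bound holds for $b_1-b_0$, with $(G_1,d,B^*)$ in place of $(G_0,k,A^*)$. Summing over the sizes $m=1,\dots,K$ gives
\[
\E[\cH-\cL\mid\cG]\le\frac1{h+1}\Big(2+K\frac{G_0+1}k+K\frac{G_1+1}d\Big).
\]
By Theorem~\ref{thm:cov}, $\E G_0=(h+1)k/(n+1)$ and $\E G_1=(h+1)d/(n+1)$. Taking expectations completes the proof.
\end{proof}

The term $K/n$ cannot be removed, even by an audit sample as large as the calibration sample.

\begin{theorem}[Lower Bound with an Audit Sample]\label{thm:auditlow}
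Let $K\ge4$, $\delta\le1/2$ and $h\ge0$, and put $\bar\delta=d/(n+1)$. There is a score such that every certificate using the calibration and audit data, even one valid only for continuous distributions, has
\[
W\ge10^{-5}\min\Big\{\bar\delta,\frac K{n+h}\Big\}
\]
for some continuous $Q$.
\end{theorem}

\begin{proof}
We show that the width controls a squared estimation error, and then apply Assouad's hypercube argument \citep[Chapter 2]{tsy}. Put
\[
J=\lfloor K/2\rfloor-1\ge K/5,\qquad \gamma=\bar\delta/2,\qquad \lambda=\sqrt{\gamma\min\{\gamma,J/(n+h)\}}\le\gamma.
\]
An input consists of a type $\tau\in\{0,2,3,\dots,J+1\}$ and an independent uniform variable $\xi\in[0,1)$.
\begin{itemize}
\item Type $0$ has probability $11/12$ and true label $1$. Label $1$ has score $1+\xi$, and the other labels have score $3$.
\item Each type $m\ge2$ has probability $1/(12J)$. Label $1$ has score $\xi$, labels $2,\dots,m$ have score $1$, labels $m+1,\dots,K-1$ have score $2$, and label $K$ has score $2+\xi$. Independently of $\xi$, the true label is $K$ with probability $\gamma_m\in\{\gamma,\gamma+\lambda\}$, and is $1$ otherwise.
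\end{itemize}
This defines $2^J$ continuous distributions. Let $F=\{1\le\hq<2\}$. This event fails only if at least $k$ calibration scores are below $1$, or at least $d$ of them are at least $2$. By Markov's inequality, $\cP(F^c)\le\frac n{12k}+\frac{n\bar\delta}{12d}\le\frac14$. Off $F$, and for type $0$, the set size is at most $1$ or at least $K-1$. Hence $\{M=m\}=F\cap\{\tau=m\}$ for $2\le m\le J+1$, where $\tau$ is the type of the test input.

Fix such an $m$ and write $\E_m$ for expectation given $M=m$. Under this conditioning, $I$ is Bernoulli$(\gamma_m)$ and independent of the observables. With $\ell=p^+-p^-$, equation \eqref{eq:scale} gives
\[
\E_m(p-\gamma_m)^2=\E_m[p(I-\gamma_m)]=\E_m[(p-p^-)(I-\gamma_m)]\le\E_m[\ell I]\le\bar\delta\,\E_m\ell.
\]
Define the observable $f(c)=\operatorname{dist}(c,[p^-,p^+])^2+\bar\delta\ell$. Then $\E_mf(\gamma_m)\le2\bar\delta\,\E_m\ell$. The distances of $\gamma$ and $\gamma+\lambda$ from $[p^-,p^+]$, together with $\ell$, add up to at least $\lambda$. One of the three is thus at least $\lambda/3$. As $\bar\delta\ge\lambda$, it follows that $f(\gamma)+f(\gamma+\lambda)\ge\lambda^2/9$.

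Let $Q$ and $Q'$ differ only in $\gamma_m$. The Kullback--Leibler divergence between their laws for the labelled data is at most
\[
\frac{(n+h)\lambda^2}{12J\gamma(1-\gamma)}\le\frac16.
\]
By Pinsker's inequality their total variation distance is below $0.3$. The minimum of the two laws therefore gives $F$ mass at least $0.4$. The test input and the seed have the same law under both, so
\[
2\bar\delta\Big(\E_Q[\ell\,\one\{M=m\}]+\E_{Q'}[\ell\,\one\{M=m\}]\Big)\ge\frac{0.4}{12J}\cdot\frac{\lambda^2}9.
\]
Average over the $2^J$ distributions, sum over the $J$ values of $m$, and use $w_m\ge1/2$. The average width is then at least
\[
\frac{\lambda^2}{2160\,\bar\delta}=\frac{\min\{\gamma,J/(n+h)\}}{4320}\ge\frac{\min\{\bar\delta,K/(n+h)\}}{21600},
\]
and one of the distributions has at least this width.
\end{proof}

\subsection{Interpretation of the Certified Bounds}
The bounds \eqref{eq:ks} depend on the data only through the set size, whereas \eqref{eq:ours} also reflects how sets of that size have performed. In our example with $n=1000$ and $\delta=0.1$, a singleton has $p_1=1$ and $p_2=100/101$. The certificate is $[1-0.95/101,\,1]\subset[0.99,1]$. It contains the true value $1$, while \eqref{eq:ks} reports less than $0.15$.

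Theorem~\ref{thm:main}(b) identifies two sources of width: the number of sizes that occur, and the sensitivity of the expected size to the level. If one step in rank near $k$ adds at most $\rho/(n+1)$ to the expected size, then $W\le(K+8\rho)/(n+1)$. The conditional guarantee then has the same order in $n$ as \eqref{eq:ks}. Most levels behave this way. Indeed, \eqref{eq:tele} does not use $\delta\le1/2$, so for every distribution and every $t\in(0,1)$, all but a fraction $t$ of the $n$ ranks have $W\le9K/(tn)$. At a prescribed level, however, Theorem~\ref{thm:opt} shows that the best worst-case width is of order $\min\{1,K/\sqrt{n\delta}\}$.

An audit sample removes this worst case. Suppose that $\delta\le1/2$, $4\le K\le d$ and $(n+1)/K\le h\le n$. By Theorems~\ref{thm:audit} and~\ref{thm:auditlow}, the optimal width over continuous distributions is of order $K/n$, and \eqref{eq:pooled} has $W\le6K/(n+1)$. For comparison, with $P_m=\cP(M=m\mid\cD)$, the holdout method has width
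\[
\frac1{h+1}\,\E\sum_{m=1}^Kw_m\big(1-(1-P_m)^{h+1}\big).
\]
This is of order $\min\{1,K/h\}$ when the sizes are evenly spread. The holdout method thus needs order $n$ audit points to reach the rate that pooling reaches with $n/K$.

A certificate is a statement about calibration. Like other Venn intervals, it is not a confidence interval for a fixed parameter \citep{gupta}. Theorem~\ref{thm:main}(d) supplies the link: the mean squared distance from the interval \eqref{eq:ours} to $\E[Z\mid\cD,M]$, the true size-conditional uncertainty of the deployed predictor, is at most $\varepsilon/2$.

\section{Conclusion}
We strengthened the marginal uncertainty bounds of \citet{ks23} to bounds that are exactly calibrated given the size of the prediction set, with the same data and the same sets. We found the optimal width of such bounds up to absolute constants, at one level and over any range of consecutive levels up to $1/2$. We also showed that, for $4\le K\le n\delta$, about $n/K$ audit points suffice for the optimal rate $K/n$ at a fixed level.

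Several questions remain. We have not optimized the constants. We have not determined the optimal width with an audit sample when $0<h\ll n/K$ or when $K>d$. Our guarantees condition on the set size and not on the whole input, and it would be useful to know how wide the certificates are on clinical data.

\end{document}
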